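# Exact and Efficient Time-Uniform Inference for Parameters in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that exact time-uniform coverage costs nothing, to first order, in stochastic approximation (SA). We construct a confidence sequence for the root that is valid at all times whenever the mean field points away from the root and an upper bound on the noise variance is known. Validity needs no curvature, smoothness or tail condition. On every regular problem, the same sequence is almost surely, for all large $t$, an ellipsoid with the efficient sandwich shape and radius $(1+o(1))\sqrt{2\log\log t/t}$. This cannot be improved even in the linear Gaussian model with known coefficients, and the analogous statement at a fixed sample size is false. We also show that a vanishing fraction of extra queries makes existing asymptotic confidence sequences for averaged SA exact, while leaving them unchanged with probability tending to one.

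## 1 Introduction

An SA algorithm is usually watched while it runs and stopped when its output looks accurate enough. Inference on the root $x^*$ then calls for a confidence sequence (CS), that is, sets $C_t$ with

$$\mathbb P(\forall t\ge1:\ x^*\in C_t)\ge1-\alpha. \tag{1.1}$$

We call a CS *exact* if (1.1) holds with no limit taken. Xie et al. (2024) built sets around the averaged iterates that are shaped by the efficient covariance $\Sigma=H^{-1}SH^{-\top}$ and use no problem constants. Their guarantee is asymptotic:

$$\lim_{m\to\infty}\mathbb P(\forall t\ge m:\ x^*\in C_t)\ge1-\alpha .$$

How large $m$ must be depends on the unknown problem. Later work obtained (1.1) from bounds on curvature and noise that the user must supply and that enter the radius.

This paper asks what exactness really costs. The most favorable benchmark is a user who knows that the problem is linear, that the noise is Gaussian, and the values of $H$ and $S$. The best CS for that user is an ellipsoid of shape $\Sigma$ and radius $\sqrt{2\log\log t/t}$. We attain this benchmark while guaranteeing (1.1) over a class that contains every stochastic convex optimization problem with a minimizer and a given variance bound.

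### 1.1 Our Contributions

(i) We construct one procedure that is exact under Assumption 2.1 alone and almost surely attains the benchmark on every regular problem (Theorem 3.1). We prove a matching lower bound in every dimension (Theorem 3.2).

(ii) We give a general conversion theorem (Theorem 4.4). It turns a weak error bound that is uniform over problems, together with a summable one that holds only pointwise, into exact coverage at vanishing cost.

(iii) We give a light correction that makes the sets of Xie et al. (2024) exact without altering the SA recursion (Theorem 5.1).

### 1.2 Related Work

**Anytime-valid inference.** Confidence sequences go back to Darling and Robbins (1967). See Howard et al. (2021) for the exact theory and Waudby-Smith et al. (2024) for the asymptotic one. Iterated-logarithm lower bounds are due to Farrell (1964) and Duchi and Haque (2024). The closest efficiency result is that of Ramdas and Martinez-Taboada (2026). For a scalar mean, they obtain an exact CS of half-width $(1+o(1))\sigma\sqrt{2\log\log t/t}$ from a known bound on a moment of order above two. Their CS has a closed form and allows martingale dependence. For i.i.d. data, the case $G(x,\xi)=x-\xi$ of our theorem gives the vector version with only a variance bound known. The main difficulty in general SA is that the observations depend on $x^*$ through an unknown function.

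**Time-uniform inference for stochastic approximation.** Exact bounds on the distance to $x^*$ are given by Pham et al. (2025), Aolaritei et al. (2026), Bonnerjee and Ramdas (2026) and Chang et al. (2026). Their sets are balls, and their validity relies on a known lower bound on curvature. The last two papers also treat averaged iterates, using smoothness bounds. In one dimension, curvature-free intervals appear in Farrell (1962), and Yu et al. (2025) give an exact CS under sub-Gaussian noise. We know of no earlier exact CS for SA that attains the efficient ellipsoid.

**Borrowed tools.** Our tests are noisy versions of accuracy certificates (Nemirovski et al., 2010). They use the regret bound of Zinkevich (2003) and a self-normalized inequality in the style of Delyon (2009). We merge sets by majority vote (Gasparin and Ramdas, 2024). Spending error budget only when a guess is contradicted is an idea from adaptive data analysis (Dwork et al., 2015; Rogers et al., 2020).

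## 2 Problem Setup

Let $\xi_1,\xi_2,\dots$ be i.i.d. and let $g(x)=\mathbb E\,G(x,\xi)$ for $x\in\mathbb R^d$. At time $t$ a *procedure* chooses a query $X_t$ from the past, observes only $G_t=G(X_t,\xi_t)$, and reports a set. Thus $t$ counts all queries. The usual SA recursion, from a fixed $x_1$, and its average are

$$x_{t+1}=x_t-\eta_tG(x_t,\xi_t),\qquad \eta_t=\eta_0t^{-a},\qquad \bar x_t=\frac1t\sum_{s\le t}x_s. \tag{2.1}$$

**Assumption 2.1 (Direction and variance).** For all $x$, $\langle g(x),x-x^*\rangle\ge0$ and $\mathbb E\|G(x,\xi)-g(x)\|^2\le\bar\sigma(x)^2$, where $\bar\sigma$ is a known continuous function.

**Assumption 2.2 (Regularity).** There are an invertible matrix $H$ and constants $C<\infty$, $\lambda\in(0,1]$, $p>1$, all unknown, such that:

1. $\|g(x)-H(x-x^*)\|\le C\|x-x^*\|^{1+\lambda}$ for all $x$.
2. $\mathbb E\|G(x,\xi)-G(x^*,\xi)\|^2\le C\|x-x^*\|^2$ for all $x$.
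3. $\mathbb E\|G(x^*,\xi)\|^{2p}<\infty$, and $S=\operatorname{Cov}G(x^*,\xi)$ is positive definite.
4. $1/(1+\lambda)<a<1$, and the iterates (2.1) satisfy $\mathbb E\|x_t-x^*\|^2\le Ct^{-a}$.

**Remark 2.1.** Coverage uses only Assumption 2.1. Its first part holds for subgradients of convex functions and for monotone operators, and $\bar\sigma$ may be arbitrarily loose. Without some known restriction on the noise, no useful CS exists (Bahadur and Savage, 1956). Assumption 2.2 is used only for the size of the sets and is of the type introduced by Polyak and Juditsky (1992). Given parts 2 and 3, the bound in part 4 is standard when $\langle g(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for some unknown $\mu>0$.

We write $\Sigma=H^{-1}SH^{-\top}$ and $B(x,r)$ for the closed Euclidean ball. Random sets are assumed jointly measurable, and inclusions between them are assumed to be events. Both hold for the sets we construct.

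## 3 Exact Coverage at the Efficient Size

**Theorem 3.1 (Exactness and efficiency).** Given $d$, $\alpha\in(0,1)$, $\bar\sigma$ and the parameters of (2.1), there is a procedure whose sets $C_t$ have the following properties.

(a) Under Assumption 2.1, $\mathbb P(\forall t\ge1:x^*\in C_t)\ge1-\alpha$.

(b) Under Assumptions 2.1 and 2.2, almost surely, for all large $t$,

$$C_t=\{x:\|\widehat\Sigma_t^{-1/2}(x-\hat x_t)\|\le\rho_t\},\qquad\text{where}\quad \widehat\Sigma_t\to\Sigma,\quad \frac{\rho_t}{\sqrt{2\log\log t/t}}\to1 .$$

### 3.1 Proof Idea of Theorem 3.1

Call $2^k\le t<2^{k+1}$ the $k$-th *octave*. A union bound over octaves needs an error probability near $1/k$ in each, which produces the factor $\log\log t\approx\log k$. A test that is valid under Assumption 2.1 is too inefficient to be run at that level. We therefore run such tests at a level $e^{-\ell}$ with $\ell\ll\log k$, and report the union of the efficient ellipsoid and the set of points that survive testing.

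The first task is to show that the survivors eventually lie inside the ellipsoid, even during the largest fluctuations of the noise. We use almost every query both for estimation and for testing. A test at $\theta$ fails to reject only if the noise during that test imitates a root at $\theta$. By repeatedly testing the extreme survivors, we force the noise to oscillate between them. A martingale inequality limits such oscillation, and the limit is exactly the benchmark radius.

The second task is that the levels $e^{-\ell}$ are not summable. However, replicating an old octave many times is cheap. We can thus measure its true error probability after a delay of $O(\log k)$ octaves, and stop trusting the ellipsoid when too many octaves are in doubt.

### 3.2 Optimality

Consider the model $G(x,\xi)=H(x-\theta)+S^{1/2}\xi$ with $\xi\sim N(0,I)$, where $H$ and $S$ are known. It satisfies both assumptions if $H+H^\top\succ0$, $\bar\sigma^2\ge\operatorname{tr}S$ and $1/2<a<1$. For any procedure, the vectors $Y_s=X_s-H^{-1}G_s$ are i.i.d. $N(\theta,\Sigma)$. Put

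$$E_t^\circ=\{x:\|\Sigma^{-1/2}(x-\bar Y_t)\|\le\sqrt{2\log\log t/t}\}.$$

**Theorem 3.2 (Lower bound).** For every procedure there is a deterministic sequence of times $t\to\infty$ along which the following holds. For Lebesgue-almost every $\theta$, $\mathbb P_\theta$-almost surely on the event $\{\forall t:\theta\in C_t\}$,

$$\operatorname{Vol}(E_t^\circ\setminus C_t)/\operatorname{Vol}(E_t^\circ)\to0 .$$

Hence neither the volume in Theorem 3.1 nor the width in any direction can be reduced by a constant factor.

**Remark 3.1 (No fixed-time analogue).** Let $d=1$, let $\bar\sigma$ be constant, and take $G=x+\sigma\xi$ with $\sigma^2\le\bar\sigma^2/2$. Add a jump $\mp\bar\sigma\sqrt n$ with probability $1/(4n)$. This preserves Assumption 2.1, moves the root to $\pm\bar\sigma/(4\sqrt n)$, and changes the law of $n$ responses by at most $1/4$ in total variation. On the original problem, any valid interval therefore contains both points with probability at least $1/2-2\alpha$. At a fixed sample size, a loose $\bar\sigma$ must be paid for. By Theorem 3.1, a confidence sequence need not pay for it.

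## 4 Construction of Exact Confidence Sequences

### 4.1 Two Certificates

A **probe** with center $z$, radius $h$ and size $m$ queries each of the $2d$ points $y=z\pm he_i$ exactly $m$ times. Let $\bar G_y$ and $Q_y$ be the means of $G_s$ and $\|G_s\|^2$ at $y$. For $\ell\ge1$ set

$$\tau_y=\sqrt{\ell/m}\,(1+\bar\sigma(y)^2+Q_y),\qquad D(\ell)=\{x:\langle\bar G_y,x-y\rangle\le\tau_y\|x-y\|\text{ for all }y\}.$$

**Lemma 4.1.** (a) Under Assumption 2.1, $\mathbb P(x^*\notin D(\ell))\le2de^{-\ell}$.

(b) For invertible $H$ there are $\kappa_H,C_H>0$ such that $D(\ell)\subset B(z,C_Hh)$ whenever $\|\bar G_y-H(y-z)\|+\tau_y\le\kappa_Hh$ for all $y$.

A **local test** at $\theta$, with parameters $\gamma$, $n$ and $\ell\ge1$, runs a prescribed number $n'\le n$ of projected steps

$$X_1=\theta,\qquad X_{s+1}=\Pi_{B(\theta,2\gamma)}(X_s-\gamma n^{-1/2}G_s).$$

Let $Q=n^{-1}\sum_s\|G_s\|^2$ and let $\sigma$ be the maximum of $\bar\sigma$ on $B(\theta,2\gamma)$. The test *rejects* if

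$$\Big\|\sum_sG_s\Big\|>5\sqrt{\ell n}\,(1+\sigma^2+Q).$$

**Lemma 4.2.** Under Assumption 2.1, if $\|x^*-\theta\|\le\gamma$, the test rejects with probability at most $e^{-\ell}$.

Both probability bounds hold conditionally on the past when the parameters are determined by it.

### 4.2 The Base Procedure

In octave $k$ use the parameters

$$T=2^k,\quad L=\log k,\quad r=\sqrt{L/T},\quad \omega=L^{1/(40d)},\quad R=r\omega^2,\quad\gamma=r\omega^{-3},$$

$$\ell=(\log L)^2,\quad m=\lfloor T/\omega\rfloor,\quad q=\lfloor\sqrt L\rfloor,\quad n=\lfloor(T-(3d+2)m)/q\rfloor .$$

A subscript $j$ denotes the same quantity in octave $j$. Each octave consists of a pilot and then $q$ cycles of length $n$. Leftover queries are ignored. In the finitely many early octaves where the description below is undefined, query arbitrarily and report $\mathbb R^d$.

**Pilot.**

1. Restart (2.1), run it for $m$ steps, and put $z=\bar x_m$.
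2. Let $\widehat S$ be the mean of $G_sG_s^\top$ over $m$ queries at $z$. Let $\widehat He_i$ be $T^{1/4}$ times the mean of $m$ responses at $z+T^{-1/4}e_i$. Replace a singular estimate by the identity, and put $\widehat\Sigma=\widehat H^{-1}\widehat S\widehat H^{-\top}$.
3. Run a probe with center $z$, radius $r\omega$ and size $m$, and put $D=D(\ell)$.
4. Fix a $\gamma$-net $\Gamma\subset B(z,R)$ of $B(z,R)$ with $|\Gamma|\le(3R/\gamma)^d=3^dL^{1/8}$.

**Cycle.**

1. Let $A$ be the set of points of $\Gamma$ not yet rejected. If there are none, use $A=\{z\}$ and ignore the test outcome.
2. Let $\bar\theta$ and $\varrho$ be the center and radius of the smallest ball containing $A$ in the norm $\|\widehat\Sigma^{-1/2}\cdot\|$. The center lies in the convex hull of the points of $A$ on the boundary. So, by Carathéodory's theorem, $\bar\theta=\sum_i\mu_i\theta_i$ is a convex combination of at most $d+1$ distinct such points.
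3. Choose integers $n_i\ge0$ with sum $n$ and $|n_i-\mu_in|\le1$. Run the local test at each $\theta_i$ for $n_i$ steps.

**Report.** At a time $t$ in octave $k$, the *window* consists of octaves $k-W,\dots,k$, where $W=\lceil\log L\rceil$. Let $I_t$ be the set of times in completed cycles of the window. It is deterministic, and $t':=|I_t|$ satisfies $t'/t\to1$. With $\delta=1/\log L$, put

$$\hat x_t=\frac1{t'}\sum_{s\in I_t}(X_s-\widehat H^{-1}G_s),\qquad E_t=\Big\{x:\|\widehat\Sigma_{k-1}^{-1/2}(x-\hat x_t)\|\le(1+\delta)\sqrt{2L/t'}\Big\},$$

where each summand uses the $\widehat H$ of its own octave. To form the set $N_t$ of survivors, intersect the sets $D_j$ of the completed pilots in the window. Then remove $B(\theta,\gamma_j)$ for each $\theta$ rejected in a completed cycle of an octave $j$ of the window. Report $K_t=E_t\cup N_t$.

Write $M_k=\bigcap_{2^k\le t<2^{k+1}}K_t$.

**Proposition 4.3.** (a) There is $k_1$, depending only on $d$, such that under Assumption 2.1,

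$$\mathbb P(x^*\notin M_k)\le(\log k)^{-4}\qquad\text{for all }k\ge k_1. \tag{4.1}$$

(b) Under Assumptions 2.1 and 2.2, for all large $k$,

$$\mathbb P\big(B(x^*,2^{-k/2})\subset M_k\subset B(x^*,2^{-k/2}\log k)\big)\ge1-\frac1{k(\log k)^3}. \tag{4.2}$$

Moreover, almost surely, $\widehat\Sigma_k\to\Sigma$ and $K_t=E_t$ for all large $t$.

### 4.3 Coverage Guarantees

The bound (4.1) is uniform but not summable. The bound (4.2) is summable but starts at an unknown octave. The next theorem combines them, and it uses nothing about SA beyond i.i.d. sampling.

**Theorem 4.4 (Conversion).** Suppose a procedure with sets $K_t$ satisfies (4.1), with a known $k_1$, for every problem in a class $\mathcal P$. For each $\alpha\in(0,1)$ there are a procedure with sets $C_t$ and a deterministic $u(t)=t\,(1-O(\log^{-2}t))$ such that:

(a) (1.1) holds for every problem in $\mathcal P$.

(b) For every problem satisfying (4.2) for all large $k$, almost surely $C_t=K_{u(t)}$ for all large $t$.

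Theorem 3.1 follows at once from Proposition 4.3 and Theorem 4.4.

## 5 Making Asymptotic Confidence Sequences Exact

If efficiency in probability is enough, a much lighter scheme works. Run (2.1) unchanged, and pause it after $n_k$ steps, where $n_3=3$ and $n_{k+1}=\lceil(1+L^{-1/4})n_k\rceil$ with $L=\log k$. Let $K_k$ now be any set computed at that moment, and put $r_k=\sqrt{L/n_k}$.

During the pause, run two probes with center $\bar x_{n_k}$, size $\lceil n_k/\sqrt L\rceil$, and radii $r_kL^{-1/8}$ and $r_kL$. They use a vanishing fraction of all queries. Let $D_k(\ell)$ be the intersection of the two probe sets, and let $\nu_k(x)=\#\{j\le k:x\notin K_j\}$. Until the next update, report

$$C_k=K_k\cup\big\{x\notin K_k:\ x\in D_k\big(\log(8d\,\nu_k(x)^2/\alpha)\big)\big\}.$$

A point thus spends error budget only when the proposed set excludes it.

**Theorem 5.1.** (a) Under Assumption 2.1, $\mathbb P(\forall k:x^*\in C_k)\ge1-\alpha$ for any choice of the sets $K_k$.

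(b) Suppose also that Assumption 2.2 holds and that $K_k=\{x:\|\widehat\Sigma_k^{-1/2}(x-\bar x_{n_k})\|_{\mathfrak p}\le b_k\}$ with $\mathfrak p\in\{2,\infty\}$. If almost surely $\widehat\Sigma_k\to\Sigma$ and $\liminf b_k/\sqrt{2\log\log n_k/n_k}>1$, then $\mathbb P(C_k=K_k)\to1$.

All three boundaries of Xie et al. (2024) satisfy the condition on $b_k$.

## 6 Concluding Remarks

For time-uniform inference in SA, the best first-order size is the same under Assumption 2.1 as in a fully specified Gaussian model. Theorem 3.1 identifies this limit but does not give a practical method. Its procedure has a very long initial phase, depending only on $d$ and $\alpha$, and its lower-order terms decay very slowly. The scheme of Section 5 is simple, but its efficiency holds only in probability. Open directions include the optimal second-order term, Markovian data, and coverage when the Lyapunov function is unknown rather than Euclidean.

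## A Proofs Related to Coverage

In the appendices, $C,c>0$ may depend on the problem and may change from line to line. We write $\varepsilon_s=G(x^*,\xi_s)$.

### A.1 Proof of Lemma 4.1

For (a), apply Lemma C.1 at each $y\ne x^*$ with $u_s=(x^*-y)/\|x^*-y\|$.

For (b), let $\kappa_H=1/(2\sqrt d\|H^{-1}\|)$, take $x\in D(\ell)$, and put $w=x-z$. The constraint at $y=z\pm he_i$ gives

$$\pm h(H^\top w)_i-h^2H_{ii}=\langle H(y-z),x-y\rangle\le\kappa_Hh(\|w\|+h).$$

Hence $2\kappa_H\|w\|\le\|H^\top w\|_\infty\le\|H\|h+\kappa_H(\|w\|+h)$. So $C_H=1+\|H\|/\kappa_H$ works. ∎

### A.2 Proof of Lemma 4.2

Let $U=\sum_sG_s$, which we may assume nonzero. Put $\eta=\gamma/\sqrt n$ and $w=x^*-\gamma U/\|U\|\in B(\theta,2\gamma)$. Projection is nonexpansive, so

$$\|X_{s+1}-w\|^2\le\|X_s-w\|^2-2\eta\langle G_s,X_s-w\rangle+\eta^2\|G_s\|^2.$$

Summing gives $\sum_s\langle G_s,X_s-w\rangle\le\gamma\sqrt n(2+Q/2)$. With $u_s=(x^*-X_s)/(3\gamma)$, this reads

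$$\|U\|\le3\sum_s\langle G_s,u_s\rangle+\sqrt n(2+Q/2).$$

Lemma C.1 applies to $u_s$. With probability at least $1-e^{-\ell}$, it bounds the right side by $5\sqrt{\ell n}(1+\sigma^2+Q)$. ∎

### A.3 Proof of Proposition 4.3(a)

If $x^*\notin M_k$, then within the window either a probe excludes $x^*$, or a test rejects a point within $\gamma_j$ of $x^*$. By Lemmas 4.1 and 4.2, this has probability at most

$$(W+1)\big(2d+(d+1)\sqrt L\big)e^{-\ell_{k-W}}.$$

Since $\ell_{k-W}\sim(\log L)^2$, this is at most $L^{-4}$ for $k\ge k_1(d)$. ∎

### A.4 Proof of Theorem 4.4

**Construction.** Fix a large $k_0\ge k_1$ and run a main copy of the given procedure. For each $j\ge k_0$, *batch* $j$ consists of $j^2$ fresh copies, each run to the end of its octave $j$. It yields $j^2$ i.i.d. copies of $M_j$. Let $F_j$ be the set of points lying in at least half of them.

Run batch $j$ just before the main copy starts octave $j+\lceil4\log_2j\rceil$, and keep the report unchanged meanwhile. Batch $j$ costs at most $j^22^{j+1}$ queries. So the batches run before main octave $k$ cost $O(2^k/k^2)$ in total, and the clock $u(t)$ of the main copy has the stated form.

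At the start of main octave $k$, let $j$ be the latest batch. If there is none, report $\mathbb R^d$. Otherwise, call an index $i\in[k_0,j]$ *cleared* if at most $i/(\log i)^2$ of the sets in batch $i$ fail to contain $F_j$. Let $Z_k$ be the number of indices in $[k_0,k]$ that are not cleared. If $Z_k\le(\log k)^2$, report the sets of the main copy during this octave. If not, report $F_j$.

**Coverage.** Fix a problem and let $p_k=\mathbb P(x^*\notin M_k)$. Call $k\ge k_0$ *bad* if $p_k>2/(k\log^2k)$. The set of bad indices is deterministic. Let $\mathcal G$ be the event that both of the following hold:

- $x^*\in F_j$ for all $j\ge k_0$.
- For every bad $i$, more than $i/(\log i)^2$ sets of batch $i$ miss $x^*$.

Since $p_j\le1/4$, the Hoeffding and Chernoff bounds give

$$\mathbb P(\mathcal G^c)\le\sum_{j\ge k_0}\big(e^{-j^2/8}+e^{-j/(4\log^2j)}\big).$$

On $\mathcal G$ no bad index is ever cleared. So if $k$ is the $\nu$-th bad index, then $Z_k\ge\nu$, and the main copy is reported only if $\nu\le(\log k)^2$. This last condition is deterministic, and by (4.1) it implies $p_k\le\min\{\nu^{-2},(\log k_0)^{-4}\}$. Therefore

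$$\mathbb P(\exists t:x^*\notin C_t)\le\mathbb P(\mathcal G^c)+\sum_{k\ge k_0}\frac2{k\log^2k}+\sum_{\nu\ge1}\min\{\nu^{-2},(\log k_0)^{-4}\}.$$

These bounds do not depend on the problem and tend to zero as $k_0\to\infty$. Choose $k_0$ so that their sum is at most $\alpha$.

**Size.** Suppose (4.2) holds for all large $k$. The number of sets in batch $i$ that violate the inclusions in (4.2) is then binomial with mean at most $i/(\log i)^3$. By Chernoff's bound and Borel–Cantelli, it is at most $i/(\log i)^2$ for all $i\ge i_0$, where $i_0$ is finite almost surely.

For large $j$ it follows that $F_j\subset B(x^*,2^{-j/2}\log j)$. Hence every $i$ with $i_0\le i\le j-2\log_2\log j$ is cleared. The latest batch satisfies $k-j=O(\log k)$, so $Z_k\le i_0+O(\log k)\le(\log k)^2$ for all large $k$. ∎

### A.5 Proof of Theorem 5.1

(a) The set $K_k$ is determined before the $k$-th probes. Consider the $\nu$-th pause at which $x^*\notin K_k$. By Lemma 4.1(a), the conditional probability that $x^*\notin C_k$ at that pause is at most $4d\cdot\alpha/(8d\nu^2)$. These bounds sum to less than $\alpha$.

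(b) We have $\log\log n_k\sim\log k$, and $\sum_kn_k^{-c}<\infty$ for all $c>0$. Lemma C.2, Borel–Cantelli and the law of the iterated logarithm give

$$\limsup_k\|\Sigma^{-1/2}(\bar x_{n_k}-x^*)\|/(\sqrt2r_k)\le1\quad\text{a.s.}$$

So there are random $\beta>0$ and $j_0<\infty$ such that $K_j$ contains $B(x^*,\beta r_j)$ and $B(\bar x_{n_j},\beta r_j)$ for all $j\ge j_0$.

Lemma C.2 also gives $\bar x_{n_k}-x^*=O_P(n_k^{-1/2})$. By Chebyshev's inequality, both probes satisfy

$$\|\bar G_y-H(y-\bar x_{n_k})\|+\tau_y=O_P(r_kL^{-1/4}\sqrt\ell).$$

The remaining statements hold with probability tending to one. Since $\nu_k\le k$, all levels used satisfy $\ell=O(L)$. Lemma 4.1(b) for the larger probe gives $C_k\setminus K_k\subset B(\bar x_{n_k},C_Hr_kL)$.

For $j\le k-L$ we have $n_k/n_j\ge\exp(L^{3/4}/2)$. So this ball lies in $B(x^*,\beta r_j)\subset K_j$ whenever $j_0\le j\le k-L$. Its points therefore have $\nu_k\le2L$, and their levels satisfy $\ell=O(\log L)$. Lemma 4.1(b) for the smaller probe now gives $C_k\setminus K_k\subset B(\bar x_{n_k},C_Hr_kL^{-1/8})\subset K_k$. Hence $C_k=K_k$. ∎

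## B Proofs Related to Efficiency

### B.1 Proof of Proposition 4.3(b)

Fix a large $k$. For $j$ in the window we have $T/(2L)\le T_j\le T$, $L_j\sim L$ and $\omega_j\sim\omega$. Write

$$[x,y]=x^\top\Sigma^{-1}y,\qquad |x|=[x,x]^{1/2},\qquad\zeta_s=-H^{-1}\varepsilon_s,\qquad\rho=\sqrt{2L/t'}.$$

We discard events of total probability $o(k^{-1}L^{-3})$. All estimates below hold simultaneously for every $t$ in octave $k$.

**Step 1: pilots and linearization.** The window contains $O(W\sqrt L)$ pilot stretches and cycles, each of length between $T/k$ and $T$. Apply Lemma C.4 to them in order. Also apply Lemma C.2, with Markov's inequality, to each restart of (2.1). Outside an event of probability $O(k^{-2})$ we obtain the following for every $j$ in the window.

First, $\|z_j-x^*\|\le C\sqrt{L/m_j}\le Cr_j\sqrt\omega$. Next, $\|\widehat S_j-S\|\le T^{-c}$, and

$$\|\widehat H_j-H\|\le CT_j^{1/4}\big(r_j\sqrt\omega+T_j^{-(1+\lambda)/4}+T^{2/5}/m_j\big)\le T^{-c}.$$

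So all estimated norms agree with $|\cdot|$ up to a factor $1+O(T^{-c})$.

The probe satisfies $\|\bar G_y-H(y-z_j)\|+\tau_y\le Cr_j\sqrt\omega=o(r_j\omega_j)$. Lemma 4.1(b) gives

$$D_j\subset B(z_j,R_j). \tag{B.1}$$

All cycle queries lie in $B(x^*,2R_j)$, and every local test has $\sigma^2+Q\le C$. If $I$ is the time interval of a local test, then

$$\sum_{s\in I}\zeta_s=\sum_{s\in I}(X_s-x^*-H^{-1}G_s)+O(T^{1/2-c}). \tag{B.2}$$

Since $\|\sum_IG_s\|\le k\sqrt T$, (B.2) also holds with $\widehat H_j$ in place of $H$. Summing over tests gives

$$\hat x_t-x^*=\frac1{t'}\sum_{s\in I_t}\zeta_s+O(T^{-1/2-c}). \tag{B.3}$$

**Step 2: the center.** Let $y=(1+\delta)L$. Suppose $w_s$ is predictable with $\|w_s\|\le L^2T^{-1/2}$. Lemma C.3 with $u_s=-H^{-\top}\Sigma^{-1}w_s$ shows that

$$\max_{N\le2T}\sum_{s\le N}\Big([\zeta_s,w_s]-\tfrac12|w_s|^2\Big)\le y+1 \tag{B.4}$$

outside an event of probability $k^{-1}e^{-L/\log L}+CT^{-c}$. We may therefore use (B.4) for $L^{O(1)}$ choices of $(w_s)$.

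Take $w_s=\sqrt{2y/t'}\,w\,\mathbf 1\{s\in I_t\}$. Here $w$ ranges over a $1/L$-net of the unit sphere of $|\cdot|$, and $I_t$ takes at most $q+1$ values. Then (B.4) gives

$$\Big|\frac1{t'}\sum_{s\in I_t}\zeta_s\Big|\le(1+O(1/L))\sqrt{2y/t'}.$$

By (B.3), $|\hat x_t-x^*|\le(1+\delta/2+o(\delta))\rho$. Since $T^{-1/2}=o(\delta\rho)$, we conclude that

$$B(x^*,T^{-1/2})\subset E_t\subset B(x^*,LT^{-1/2}). \tag{B.5}$$

**Step 3: the noise follows the tested points.** It remains to prove $N_t\subset E_t$. Let $x\in N_t$, and index the completed cycles of the window by $J$. Consider a cycle $J$ in octave $j$. By (B.1), $x$ is within $\gamma_j$ of a point of $\Gamma_j$. That point has not been rejected, because $x\in N_t$. So the cycle started with a nonempty set of unrejected points, and

$$|x-\bar\theta_J|\le\varrho_J+C\gamma_j. \tag{B.6}$$

Let $n_J$ be the length of the cycle and let $Z_{J,i}$ be the sum of $\zeta_s$ over its $i$-th test. Define

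$$e_{J,i}=Z_{J,i}-n_J\mu_{J,i}(\theta_{J,i}-x^*).$$

If the test does not reject, then $\|\sum G_s\|\le C\sqrt{\ell_jn_J}\le Cn_J\gamma_j$, because $n_J\gamma_j^2\asymp L^{1/2}\omega^{-6}\gg\ell_j$. Its queries lie within $2\gamma_j$ of $\theta_{J,i}$. So (B.2) gives $|e_{J,i}|\le Cn_J\gamma_j$.

If the test rejects, Lemma C.4 still gives $|e_{J,i}|\le C\sqrt{n_JL}+Cn_JR_j\le C\sqrt{T_j}L^{1/4}$. There are at most $|\Gamma_j|\le CL^{1/8}$ rejections in the octave, and $\sqrt{T_j}L^{3/8}\le CT_j\gamma_j$.

Combining the two cases,

$$\sum_{J\text{ in octave }j}\ \sum_i|e_{J,i}|\le CT_j\gamma_j. \tag{B.7}$$

Note that $\sum_jT_j\gamma_j\le CT\gamma$. Since $\sum_i\mu_{J,i}\theta_{J,i}=\bar\theta_J$, (B.3) and (B.7) give

$$\Big|\hat x_t-\frac1{t'}\sum_Jn_J\bar\theta_J\Big|\le C\gamma. \tag{B.8}$$

**Step 4: the radii.** Put $V=\sum_Jn_J\varrho_J^2$. Define $w_s=\theta_{J,i}-\bar\theta_J$ during the $i$-th test of each cycle $J$ of the window, and $w_s=0$ otherwise. This sequence is predictable, does not depend on $t$, and always satisfies $\|w_s\|\le2R_j\le L^2T^{-1/2}$.

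The tested points lie on the boundary of the enclosing ball. Hence $\sum_{s\in I_t}|w_s|^2=V+o(1)$, and

$$\sum_Jn_J\sum_i\mu_{J,i}[\theta_{J,i}-x^*,\theta_{J,i}-\bar\theta_J]=\sum_Jn_J\sum_i\mu_{J,i}|\theta_{J,i}-\bar\theta_J|^2=V+o(1).$$

By (B.7) and the identity $T_j\gamma_jR_j=L_j/\omega_j$,

$$\sum_{s\in I_t}[\zeta_s,w_s]=\sum_{J,i}[Z_{J,i},\theta_{J,i}-\bar\theta_J]=V+O(WL/\omega).$$

Insert these two estimates in (B.4). As $W/\omega=o(\delta)$, we get $V/2\le(1+\delta+o(\delta))L$. Now (B.6), (B.8) and the Cauchy–Schwarz inequality give

$$|x-\hat x_t|\le\frac1{t'}\sum_Jn_J\varrho_J+C\gamma\le\sqrt{V/t'}+C\gamma\le(1+\delta/2+o(\delta))\rho .$$

Thus $x\in E_t$, and so $K_t=E_t$ throughout the octave. With (B.5) this proves (4.2). The discarded probabilities are summable in $k$, so Borel–Cantelli gives the almost-sure claims. ∎

### B.2 Proof of Theorem 3.2

After a linear change of variables, assume $\Sigma=I$. Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$ and any internal randomness of the procedure. It determines $C_1,\dots,C_t$.

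Give $\theta$ the prior $N(0,I)$. Let $n_k=\prod_{i=3}^k\lceil\log i\rceil$ and $t_k=n_k-1$, so that $\log\log t_k\sim\log k$. The posterior at time $t_k$ is $\pi_k=N(\hat\theta_k,I/n_k)$, where $\hat\theta_k=t_k\bar Y_{t_k}/n_k$. Define

$$\rho_k=\sqrt{2\log k/n_k},\qquad A_k=B(\hat\theta_k,\rho_k),\qquad O_k=\bigcup_{t\le t_k}(\mathbb R^d\setminus C_t).$$

**Newly excluded points.** We have

$$\sum_k\mathbb E\,\pi_k(O_k\setminus O_{k-1})=\sum_k\mathbb P(\theta\in O_k\setminus O_{k-1})\le1.$$

So the $k$-th term is at most $1/k$ along a deterministic subsequence. On $A_k$ the density of $\pi_k$ is at least $(n_k/2\pi)^{d/2}/k$. Along that subsequence, therefore,

$$\mathbb E\operatorname{Vol}(A_k\cap O_k\setminus O_{k-1})\le(2\pi/n_k)^{d/2}=o(\rho_k^d).$$

**Previously excluded points.** Let $O_\infty=\bigcup_kO_k$. The indicators $\mathbf 1\{\theta\in O_k\}$ converge in $L^1$ to $\mathbf 1\{\theta\in O_\infty\}$. This limit is $\mathcal F_\infty$-measurable because $\theta=\lim\bar Y_t$. Hence

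$$\pi_k(O_k)=\mathbb P(\theta\in O_k\mid\mathcal F_{t_k})\to\mathbf 1\{\theta\in O_\infty\}\quad\text{in }L^1.$$

Also, $\rho_k\sqrt{n_{k-1}}\to\sqrt2$ and $\sqrt{n_{k-1}}\|\hat\theta_k-\hat\theta_{k-1}\|=O_P(1)$. So the reciprocal of the density of $\pi_{k-1}$ is $O_P(\rho_k^d)$ uniformly on $A_k$. Consequently

$$\rho_k^{-d}\operatorname{Vol}(A_k\cap O_{k-1})\le O_P(1)\,\pi_{k-1}(O_{k-1}),$$

which tends to zero in probability on $\{\theta\notin O_\infty\}$.

Together, the two bounds show that $\rho_k^{-d}\operatorname{Vol}(A_k\setminus C_{t_k})\to0$ in probability on the coverage event, along the subsequence. Along a further deterministic subsequence the convergence is almost sure. Almost surely, the symmetric difference of $A_k$ and $E^\circ_{t_k}$ has volume $o(\rho_k^d)$. The prior is equivalent to Lebesgue measure, so Fubini's theorem completes the proof. ∎

## C Auxiliary Lemmas and Proofs

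**Lemma C.1.** Consider a prescribed number $n'\le n$ of queries at which $\mathbb E\|G(x,\xi)-g(x)\|^2\le\sigma^2$. Let $u_s$ be predictable with $\|u_s\|\le1$ and $\langle g(X_s),u_s\rangle\le0$, and put $Q=n^{-1}\sum_s\|G_s\|^2$. Then

$$\mathbb P\Big(\sum_s\langle G_s,u_s\rangle>\sqrt{\ell n}\,(1+\sigma^2+Q)\Big)\le e^{-\ell}.$$

*Proof.* The function $f(y)=\frac12+\frac12(1+y)_+^2$ is nondecreasing and satisfies

$$e^{y-y^2}\le f(y)\le1+y+y^2/2 .$$

For the first inequality, use $e^{y-y^2}\le1+y$ when $y\ge-1/2$, and $e^{y-y^2}\le e^{-3/4}<1/2$ otherwise.

Let $Y_s=\sqrt{\ell/n}\langle G_s,u_s\rangle$. Since $\mathbb E_{s-1}Y_s\le0$,

$$\mathbb E_{s-1}e^{Y_s-Y_s^2}\le\mathbb E_{s-1}f(Y_s-\mathbb E_{s-1}Y_s)\le1+\ell\sigma^2/(2n).$$

By Markov's inequality, $\sum Y_s\le\sum Y_s^2+\ell\sigma^2/2+\ell$ with probability at least $1-e^{-\ell}$. Finally, $\sum Y_s^2\le\ell Q$. ∎

The remaining lemmas use Assumption 2.2. The first follows the argument of Polyak and Juditsky (1992).

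**Lemma C.2.** For the recursion (2.1), $\mathbb E\|\bar x_m-x^*+H^{-1}m^{-1}\sum_{s\le m}\varepsilon_s\|\le Cm^{-1/2-c}$.

*Proof.* Let $\Delta_s=x_s-x^*$. Then

$$H\Delta_s+\varepsilon_s=\frac{\Delta_s-\Delta_{s+1}}{\eta_s}-(g(x_s)-H\Delta_s)-(G_s-g(x_s)-\varepsilon_s).$$

Sum over $s\le m$ and bound each term in $L^1$. By summation by parts, the first contributes at most $C(m^{a/2}+\sum_ss^{-a/2}s^{a-1})=O(m^{a/2})$. The second contributes $O(m^{1-a(1+\lambda)/2})$. The third is a martingale difference with second moment $O(s^{-a})$, so it contributes $O(m^{(1-a)/2})$. All three exponents are below $1/2$. ∎

**Lemma C.3.** Let $T=2^k$ with $k$ large, and let $u_s$ be predictable with $\|u_s\|\le kT^{-1/2}$. For every $y>0$,

$$\mathbb P\Big(\max_{N\le2T}\sum_{s\le N}\big(\langle\varepsilon_s,u_s\rangle-\tfrac12u_s^\top Su_s\big)>y+1\Big)\le e^{-y}+CT^{-c}.$$

*Proof.* Take $b=T^\beta$ with $1/(2p)<\beta<1/2$. Outside an event of probability $CTb^{-2p}\le CT^{-c}$, we have $\|\varepsilon_s\|\le b$ for all $s\le2T$.

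Let $\tilde\varepsilon_s$ be $\varepsilon_s\mathbf 1\{\|\varepsilon_s\|\le b\}$ minus its mean. That mean has norm at most $Cb^{1-2p}$, so centering changes the sums by at most $CkT^{1/2}b^{1-2p}=o(1)$. Moreover $\operatorname{Cov}\tilde\varepsilon_s\preceq S$ and $|\langle\tilde\varepsilon_s,u_s\rangle|\le\kappa:=2bkT^{-1/2}\le1$. Hence

$$\log\mathbb E_{s-1}e^{\langle\tilde\varepsilon_s,u_s\rangle}\le\tfrac12(1+\kappa)u_s^\top Su_s .$$

Since $\kappa\sum_su_s^\top Su_s\le C\kappa k^2=o(1)$, Ville's inequality gives the claim. ∎

**Lemma C.4.** Let $T=2^k$ and $L=\log k$. Fix $h\le T^{-1/5}$ and a deterministic stretch of $n\in[T/k,T]$ consecutive times before $2T$. Outside an event of probability $O(k^{-3})$, every subinterval $I$ of the stretch satisfies

$$\Big\|\sum_{s\in I}\varepsilon_s\Big\|\le C\sqrt{nL}.$$

Outside the same event, if all queries of the stretch lie in $B(x^*,h)$, then also

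$$\Big\|\sum_{s\in I}(G_s-H(X_s-x^*)-\varepsilon_s)\Big\|\le Cnh^{1+\lambda}+T^{2/5},\qquad\Big\|\frac1n\sum_sG_sG_s^\top-S\Big\|\le T^{-c},$$

where the last sum is over the whole stretch.

*Proof.* For the first bound, use Lemma C.3 with $y=3L$ and $u_s=\pm\sqrt{L/n}\,e_i$ on the stretch. Then write $I$ as a difference of two initial segments.

Let $D_s=(G_s-\varepsilon_s)\mathbf 1\{X_s\in B(x^*,h)\}$. Then $\mathbb E_{s-1}\|D_s\|^2\le Ch^2$, and $\mathbb E_{s-1}D_s=g(X_s)$ when $X_s\in B(x^*,h)$. By Doob's inequality, some partial sum of $D_s-\mathbb E_{s-1}D_s$ exceeds $T^{2/5}/2$ in norm with probability at most $CTh^2T^{-4/5}\le CT^{-1/5}$. Part 1 of Assumption 2.2 then gives the second bound.

For the third, the von Bahr–Esseen inequality with $p'=\min(p,2)$ gives

$$\mathbb E\Big\|\frac1n\sum_s\varepsilon_s\varepsilon_s^\top-S\Big\|^{p'}\le Cn^{1-p'}.$$

Also $\mathbb E\,n^{-1}\sum_s\|D_s\|^2\le CT^{-2/5}$. Apply Markov's inequality to both, and bound the cross terms by the Cauchy–Schwarz inequality. ∎
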